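\documentclass[aps,prx,onecolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\parTitle}[1]{\medskip\noindent\emph{#1} --- }
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle #2|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\avg}{avg}

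\begin{document}

\title{Optimal compression of general measurement frames for shadow tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many outcomes a measurement needs in order to match an arbitrary measurement frame in shadow tomography. For every POVM in dimension $d$ and every $0<\epsilon\le1$, we construct a rank-1 POVM with $O(\epsilon^{-5}d^2\log(d/\epsilon))$ outcomes whose worst-case variance is at most $1+\epsilon$ times that of the original, simultaneously for all observables. For both measurements, the unbiased estimator is optimized for each observable. The comparison extends to convex prior information on the input state, up to an $\epsilon$-enlargement of the set of allowed states. Conversely, for every sufficiently small fixed $\epsilon$, an explicit frame can be matched only by POVMs with $\Omega(d^2\log d)$ outcomes, so the dependence on the dimension is optimal, including the logarithm. The compressed measurement is obtained by sampling the original one together with a small admixture of a 3-design. Elements from outside the original frame are indispensable: selecting and reweighting the original elements can require $\Omega(d^3)$ outcomes, even if a constant-factor loss is allowed. The results concern outcomes, settings and ancillas, and do not bound gate counts or post-processing time.
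\end{abstract}

\maketitle

\section{Introduction}

Shadow tomography aims to predict many expectation values of an unknown state from few copies~\cite{aaronson}. In the classical shadow protocol~\cite{hkp}, each copy is measured in a random basis, and the choice of ensemble decides which observables are easy to estimate. Global Clifford circuits are suited to fidelities, single-qubit rotations to local observables, fermionic Gaussian circuits to fermionic correlators~\cite{zhao,wan}, and shallow circuits to intermediate tasks~\cite{bertoni}.

Each of these protocols is a single positive operator-valued measure (POVM), whose outcome records both the setting and the result~\cite{acharya,nguyen}. Innocenti \emph{et al.}~\cite{innocenti} developed this viewpoint using measurement frames~\cite{scott,dariano,zhu}. They identified unbiased estimators with dual frames, and expressed the least variance at a given state through a rescaled frame superoperator. One of their motivations was to understand which measurements can take the place of large random ensembles, particularly in single-setting experiments~\cite{stricker}.

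A basic cost of a measurement frame is its number of outcomes. It fixes the size of the ancilla in a single-setting implementation, and the number of settings in a randomized one. Informational completeness in dimension $d$ requires only $d^2$ outcomes, whereas the usual ensembles have many more. Yang, Chen and Zhu~\cite{ycz} showed that, with the standard reconstruction, $\Theta(d^3)$ rank-1 outcomes are necessary and sufficient to obtain the variance bound of global Clifford shadows up to a constant. The lower bound holds for every fixed dual frame~\cite{yz}. These results concern one benchmark, the Hilbert--Schmidt norm of the observable, and Ref.~\cite{ycz} leaves structured classes of observables open. They also do not use the freedom to adapt the dual frame to the observable~\cite{fischer,malmi,caprotti}.

Here we ask the question for all measurements and all observables at once. How many outcomes are needed to do as well as an \emph{arbitrary} POVM, on \emph{every} observable, when the data are processed optimally? For the worst-case variance of unbiased estimators, and any sufficiently small fixed relative loss, the answer is
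\begin{equation}
\Theta(d^2\log d).
\end{equation}
In particular, any nonadaptive single-copy shadow protocol on $q$ qubits can be replaced by one fixed basis measurement on the system and $q+\log_2q+O(1)$ ancilla qubits. The replacement is chosen before the observables, and it inherits all the worst-case variance bounds of the original up to the chosen loss.

The answer differs from related sparsification results in two ways. First, the frame superoperator at one state~\cite{bss} and the distinguishability norm~\cite{aubrun,reis} can each be approximated with $O(d^2)$ terms at fixed accuracy. For variances, we prove that the logarithm cannot be removed. Second, those approximations select and reweight terms of the original sum. We show that this strategy can require $\Omega(d^3)$ outcomes here.

\parTitle{Outline}
Section~\ref{sec:frames} defines the figure of merit. Section~\ref{sec:compression} presents the compression theorem and its consequences, and Sec.~\ref{sec:lower} the lower bounds. Section~\ref{sec:relation} compares the results with earlier work, and Sec.~\ref{sec:conclusions} concludes. The longer proofs are in the appendices.

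\section{Optimal estimators on measurement frames}
\label{sec:frames}

\parTitle{Notation}
We work on $\mathbb C^d$ with $d\ge2$, and denote the set of states by $\mathrm D(\mathbb C^d)$. For Hermitian operators we write $\langle X,Y\rangle=\tr(XY)$ and $\|X\|_2^2=\tr(X^2)$. For a vector $\psi$ we write $\PP_\psi=\ketbra{\psi}{\psi}$ and $X(\psi)=\langle\psi|X|\psi\rangle$. A POVM $\bs\mu=(\mu_b)_b$ is a finite family of nonzero positive operators summing to $I$. It is informationally complete (IC) if it spans the Hermitian operators. Any classical randomness used to select a setting is counted as part of the outcome. The letters $c,C,C'$ denote positive absolute constants when they appear in bounds, and $\log$ is the natural logarithm.

\parTitle{Minimax variance}
An unbiased estimator of an observable $\calO$ is a real vector $x$ with $\sum_bx_b\mu_b=\calO$. For an IC-POVM, such estimators are obtained from dual frames as $x_b=\langle\calO,\tilde\mu_b\rangle$~\cite{innocenti}. The single-shot variance is
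\begin{equation}
\Var[x|\rho]=\sum_bx_b^2\langle\mu_b,\rho\rangle-\langle\calO,\rho\rangle^2 .
\end{equation}
We describe prior information by a nonempty compact convex set $\calK$ of states, and define
\begin{equation}
V_{\bs\mu}(\calO|\calK)=\inf_{x\ \mathrm{unbiased}}\ \max_{\rho\in\calK}\Var[x|\rho],
\qquad
V_{\bs\mu}(\calO)=V_{\bs\mu}(\calO|\mathrm D(\mathbb C^d)).
\end{equation}
The value is $+\infty$ if no unbiased estimator exists. The quantity $V_{\bs\mu}(\calO)$ is the minimax variance studied in Ref.~\cite{caprotti}, and is at most the squared shadow norm of Ref.~\cite{hkp}. With median-of-means, $O(\alpha^{-2}V\log(2M/\delta))$ shots estimate $M$ observables within error $\alpha$ with probability $1-\delta$, where $V\ge\alpha^2$ bounds their minimax variances.

\parTitle{Rescaled frame superoperator}
For a state $\rho>0$, the rescaled frame superoperator and its quadratic form are
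\begin{equation}
\calF^{\bs\mu}_\rho(X)=\sum_b\frac{\langle\mu_b,X\rangle}{\langle\mu_b,\rho\rangle}\mu_b,
\qquad
F^{\bs\mu}_\rho[X]=\langle X,\calF^{\bs\mu}_\rho(X)\rangle=\sum_b\frac{\langle\mu_b,X\rangle^2}{\langle\mu_b,\rho\rangle}.
\end{equation}
For traceless $X$, the latter is the Fisher information in the direction $X$. If $x$ is unbiased for $\calO$, the Cauchy--Schwarz inequality gives
\begin{align}
\langle\calO,X\rangle^2&\le\big(\Var[x|\rho]+\langle\calO,\rho\rangle^2\big)\,F^{\bs\mu}_\rho[X]
&&\text{for all Hermitian }X,\label{eq:cr1}\\
\langle\calO,X\rangle^2&\le\Var[x|\rho]\,F^{\bs\mu}_\rho[X]
&&\text{if }\tr X=0.\label{eq:cr2}
\end{align}
These bounds also hold for singular $\rho$, provided that $\langle\mu_b,X\rangle=0$ whenever $\langle\mu_b,\rho\rangle=0$ and such terms are omitted. Splitting an element of $\bs\mu$ into positive summands cannot decrease $F^{\bs\mu}_\rho[X]$, again by Cauchy--Schwarz.

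\parTitle{Measurements forming 3-designs}
Let $\pi_3$ be a distribution of unit vectors forming a projective 3-design. One can use the uniform distribution or, for qubits, the stabilizer states~\cite{kueng}. The canonical estimator $(d+1)X(\psi)-\tr X$ of $X$ has second moment~\cite{hkp,innocenti}
\begin{equation}
\frac{(d+1)\big[\tr(X^2)+2\langle X^2,\rho\rangle\big]-(\tr X)^2-2\tr X\,\langle X,\rho\rangle}{d+2}\le3\|X\|_2^2 .
\end{equation}
Here we used that the last two terms of the numerator sum to at most $\langle X,\rho\rangle^2\le\|X\|_2^2$. Equation~\eqref{eq:cr1} with $\calO=X$, whose proof applies equally to integrals, then gives
\begin{equation}\label{eq:design}
d\,\EE_{\pi_3}\frac{X(\psi)^2}{\rho(\psi)}\ge\frac13\|X\|_2^2 .
\end{equation}

\section{Compression of measurement frames}
\label{sec:compression}

\parTitle{Main result}
For a set $\calK$ as above, let
\[
\calK^\epsilon=\{(1-\epsilon)\rho+\epsilon\tau:\ \rho\in\calK,\ \tau\in\mathrm D(\mathbb C^d)\}.
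\]
This set contains $\calK$, and all its elements are within trace distance $\epsilon$ of $\calK$.

\begin{theorem}\label{thm:main}
For every POVM $\bs\mu$ on $\mathbb C^d$ and every $0<\epsilon\le1$, there is a rank-1 IC-POVM $\bs\nu$ with at most $C\epsilon^{-5}d^2\log(d/\epsilon)$ outcomes such that
\begin{equation}\label{eq:main}
V_{\bs\nu}(\calO|\calK)\le(1+\epsilon)\,V_{\bs\mu}(\calO|\calK^\epsilon)
\end{equation}
for all observables $\calO$ and all nonempty compact convex sets of states $\calK$. In particular, $V_{\bs\nu}(\calO)\le(1+\epsilon)V_{\bs\mu}(\calO)$ for all $\calO$.
\end{theorem}

The measurement $\bs\nu$ depends only on $\bs\mu$ and $\epsilon$. The observable and the prior information enter only in post-processing. We derive the theorem from a comparison of frame superoperators. For a nonzero Hermitian $X$, define the state
\begin{equation}
\tau_X=\frac12\left(\frac Id+\frac{X^2}{\|X\|_2^2}\right).
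\end{equation}

\begin{theorem}\label{thm:fisher}
For every POVM $\bs\mu$ on $\mathbb C^d$ and every $0<\gamma\le1/4$, there is a rank-1 POVM $\bs\nu$ with at most $C\gamma^{-5}d^2\log(d/\gamma)$ outcomes such that, for all states $\rho>0$ and all Hermitian $X\neq0$,
\begin{equation}\label{eq:fisher}
F^{\bs\nu}_\rho[X]\ge(1-2\gamma)\,F^{\bs\mu}_{(1-\gamma)\rho+\gamma\tau_X}[X]+\frac{\gamma}{40}\|X\|_2^2 .
\end{equation}
\end{theorem}

\parTitle{Sampling frame elements}
The difficulty in sampling $F^{\bs\mu}_\rho[X]$ is that a few elements can dominate the sum, and which ones they are depends on both $\rho$ and $X$. The two terms of $\tau_X$ limit this effect. They allow us to replace the ratio $X(\psi)^2/\rho(\psi)$ by $h(X(\psi),\rho(\psi))$, where
\begin{equation}\label{eq:h}
h(u,r)=\frac{u^2}{r+\eta/d+\eta u^2}
\end{equation}
and $\eta$ is a small parameter. This function is bounded independently of $d$, which leads to the following estimate.

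\begin{lemma}\label{lem:sampling}
Let $0<\eta\le1/160$, and let $\pi$ be a distribution of unit vectors with $d\,\EE_\pi\PP_\psi=I$. Draw $\psi_1,\dots,\psi_n$ independently from $\pi$, where $n=\lceil C\eta^{-5}d^2\log(d/\eta)\rceil$ and $C$ is sufficiently large. With probability at least $1/2$, we have both $\frac dn\sum_i\PP_{\psi_i}\le(1+\eta)I$ and
\begin{equation}\label{eq:sampling}
\frac dn\sum_{i=1}^n\frac{X(\psi_i)^2}{\rho(\psi_i)}\ge(1-10\eta)\,d\,\EE_\pi h\big(X(\psi),\rho(\psi)\big)-3\eta
\end{equation}
for all states $\rho>0$ and all Hermitian $X$ with $\|X\|_2\le1$.
\end{lemma}

The proof is in Appendix~\ref{app:sampling}. The additive error in Eq.~\eqref{eq:sampling} matters in directions where $\bs\mu$ carries little information. By Eq.~\eqref{eq:design}, a small admixture of a 3-design compensates for it in all directions.

\parTitle{Construction and proof of Theorem~\ref{thm:fisher}}
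Write spectral decompositions $\mu_b=\sum_jw_{bj}\PP_{\psi_{bj}}$, and let $\pi_{\bs\mu}$ assign probability $w_{bj}/d$ to $\psi_{bj}$. Set $\eta=\gamma/40$ and
\begin{equation}
\pi=(1-20\eta)\,\pi_{\bs\mu}+20\eta\,\pi_3 .
\end{equation}
Take a sample satisfying both conclusions of Lemma~\ref{lem:sampling}, and define
\begin{equation}\label{eq:nu}
\nu_i=\frac{d}{(1+\eta)n}\,\PP_{\psi_i},\qquad i=1,\dots,n.
\end{equation}
The remainder $I-\sum_i\nu_i$ is positive. Its spectral decomposition completes $\bs\nu$ to a POVM with at most $d$ further rank-1 elements.

By homogeneity we may assume $\|X\|_2=1$. Put $\sigma=(1-\gamma)\rho+\gamma\tau_X$. Since $X(\psi)^2\le\langle\psi|X^2|\psi\rangle$,
\begin{equation}
\rho(\psi)+\frac\eta d+\eta X(\psi)^2\le(\rho+2\eta\tau_X)(\psi)\le\frac{\sigma(\psi)}{1-\gamma}.
\end{equation}
Monotonicity under splitting and Eq.~\eqref{eq:design} therefore imply
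\begin{equation}
d\,\EE_\pi h\big(X(\psi),\rho(\psi)\big)\ge(1-40\eta)\Big[(1-20\eta)F^{\bs\mu}_\sigma[X]+\frac{20\eta}{3}\Big].
\end{equation}
We insert this in Eq.~\eqref{eq:sampling}, divide by $1+\eta$, and use $(1-10\eta)(1-40\eta)\ge45/64$ in the last term. The elements~\eqref{eq:nu} alone then contribute at least $(1-71\eta)F^{\bs\mu}_\sigma[X]+\eta$ to $F^{\bs\nu}_\rho[X]$. This proves Eq.~\eqref{eq:fisher}. \hfill$\square$

\parTitle{Proof of Theorem~\ref{thm:main}}
Apply Theorem~\ref{thm:fisher} with $\gamma=\epsilon/4$, so that $(1-2\gamma)^{-1}\le1+\epsilon$. The last term of Eq.~\eqref{eq:fisher} shows that $\bs\nu$ is IC. Let $x$ be an unbiased estimator of $\calO$ for $\bs\mu$; if there is none, there is nothing to prove.

For $\rho>0$ we use the state-dependent optimal estimator for $\bs\nu$~\cite{dariano,zhu,innocenti},
\begin{equation}
y_i=\langle\calO,\rho\rangle+\frac{\langle\nu_i,X\rangle}{\langle\nu_i,\rho\rangle},
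\qquad
X=(\calF^{\bs\nu}_\rho)^{-1}\big(\calO-\langle\calO,\rho\rangle I\big).
\end{equation}
The identity $\calF^{\bs\nu}_\rho(\rho)=I$ gives $\tr X=0$. Direct substitution shows that $y$ is unbiased, with variance $v=F^{\bs\nu}_\rho[X]=\langle\calO,X\rangle$ at $\rho$. If $X\ne0$, Eqs.~\eqref{eq:cr2} and~\eqref{eq:fisher} at $\sigma=(1-\gamma)\rho+\gamma\tau_X$ give
\begin{equation}
v^2\le\Var[x|\sigma]\,F^{\bs\mu}_\sigma[X]\le(1+\epsilon)\Var[x|\sigma]\,v .
\end{equation}
If $X=0$, then $v=0$. In either case,
\begin{equation}\label{eq:pointwise}
\inf_{y\ \mathrm{unbiased}}\Var[y|\rho]\le(1+\epsilon)\max_{\tau\in\mathrm D(\mathbb C^d)}\Var[x|(1-\gamma)\rho+\gamma\tau].
\end{equation}
This extends to singular $\rho$. Indeed, concavity gives $(1-s)\Var[y|\rho]\le\Var[y|(1-s)\rho+sI/d]$, and the right-hand side of Eq.~\eqref{eq:pointwise} is continuous in $\rho$, so we may let $s\to0$.

The variance is continuous, convex in $y$ on the affine space of unbiased estimators, and concave in $\rho$. As in Ref.~\cite{caprotti}, the minimax theorem~\cite{sion} lets us exchange the infimum over $y$ with the maximum over the compact convex set $\calK$. Since $\calK^\gamma\subseteq\calK^\epsilon$, we obtain $V_{\bs\nu}(\calO|\calK)\le(1+\epsilon)\max_{\sigma\in\calK^\epsilon}\Var[x|\sigma]$. Taking the infimum over $x$ proves Eq.~\eqref{eq:main}. \hfill$\square$

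\parTitle{Ancillas and settings}
By Naimark's theorem, a rank-1 POVM with $n$ outcomes is a basis measurement on the system and an ancilla of dimension $\lceil n/d\rceil$. For $d=2^q$ and fixed $\epsilon$, this gives the count $q+\log_2q+O(1)$ stated in the Introduction. Almost all of these ancillas can be exchanged for classical randomness.

\begin{corollary}\label{cor:settings}
Equation~\eqref{eq:main} can be achieved by a uniformly random choice among $O(\epsilon^{-3}d\log(d/\epsilon))$ settings, each of which is a basis measurement on the system and $2\log_2(1/\epsilon)+O(1)$ ancilla qubits.
\end{corollary}

\parTitle{Biased and nonlinear estimators}
The compressed measurement also competes with arbitrary processing of the original data, at any sample size.

\begin{corollary}\label{cor:nonlinear}
The POVM $\bs\nu$ constructed for Theorem~\ref{thm:main} has the following property. Let $\alpha>0$ and $0<\delta\le1/8$. Suppose that some estimator based on $S$ shots of $\bs\mu$ returns $\langle\calO,\rho\rangle$ within error $\alpha$, with probability at least $1-\delta$, for every $\rho$. Then some estimator based on $16S+\lceil2\log(2/\delta)\rceil+1$ shots of $\bs\nu$ does so within error $(1+\epsilon)\alpha$.
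\end{corollary}

Both corollaries are proved in Appendix~\ref{app:corollaries}.

\section{Lower bounds on the number of outcomes}
\label{sec:lower}

\parTitle{A frame of three-level superpositions}
Let $m=\lfloor d/3\rfloor$, and choose three disjoint blocks $\sA,\sB,\sC$ of $m$ basis vectors each. Consider the POVM $\bs\mu^\triangle$ with elements
\begin{equation}\label{eq:triples}
\mu^\triangle_{abcss'}=\frac{\PP_\phi}{4m^2},
\qquad
\ket\phi=\ket a+s\ket b+s'\ket c,
\end{equation}
where $a\in\sA$, $b\in\sB$, $c\in\sC$ and $s,s'=\pm1$, together with the projectors onto the remaining basis vectors, if any.

\begin{theorem}\label{thm:lower}
There are absolute constants $\epsilon_0,c>0$ such that the following holds for all sufficiently large $d$. Every POVM $\bs\nu$, with elements of any rank, that satisfies $V_{\bs\nu}(\calO)\le(1+\epsilon_0)V_{\bs\mu^\triangle}(\calO)$ for all $\calO$ has at least $c\,d^2\log d$ outcomes.
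\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:lower} give the law $\Theta(d^2\log d)$ for every fixed $\epsilon\le\epsilon_0$. For such $\epsilon$ and a bounded number of ancillas, they also show that the order $d\log d$ in Corollary~\ref{cor:settings} is optimal. We have not optimized the constants; the proof gives $\epsilon_0=10^{-12}$.

The argument, given in Appendix~\ref{app:lower}, has two parts. The frame $\bs\mu^\triangle$ saturates a trade-off between information about populations and information about coherences. This forces most of the weight of $\bs\nu$ onto elements that are also concentrated on triples $(a,b,c)$. If $\bs\nu$ has about $td^2$ outcomes, a typical pair $(a,b)$ then occurs with only $O(t)$ values of $c$. Raising the populations of a random subset of $\sC$ makes all these outcomes noisier with probability $e^{-O(t)}$. Unless $t$ is of order $\log d$, there are enough affected pairs to build an observable on which $\bs\nu$ loses a constant factor.

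\parTitle{Subframes do not suffice}
The 3-design in our construction cannot simply be omitted, however the original elements are selected and weighted.

\begin{proposition}\label{prop:subframe}
For $d=3m\ge6$ there is a rank-1 POVM $\bs\mu$ with the following property. If $\bs\nu$ is a POVM whose $n$ elements are positive multiples of elements of $\bs\mu$, then
\[
V_{\bs\nu}(\calO)\ge\frac{d^3}{243\,n}\,V_{\bs\mu}(\calO)
\]
for some observable with $0<V_{\bs\mu}(\calO)<\infty$.
\end{proposition}

The example is an unbalanced version of Eq.~\eqref{eq:triples}; see Appendix~\ref{app:subframe}.

\parTitle{The set of states must be enlarged}
One cannot replace $\calK^\epsilon$ by $\calK$ in Eq.~\eqref{eq:main}, even for a qubit. Let $\bs\mu$ have pairwise nonproportional elements $w_b\PP_{\psi_b}$, and take $\calO=\PP_{\psi_b}$ and $\rho=I-\PP_{\psi_b}$. Then $V_{\bs\mu}(\calO|\{\rho\})=0$. Suppose that the same holds for $\bs\nu$. A nonnegative quadratic function attains its infimum on an affine space, so some unbiased estimator vanishes on all outcomes with $\langle\nu_i,\rho\rangle>0$. Some other element of $\bs\nu$ must exist, and it is proportional to $\PP_{\psi_b}$. As this holds for every $b$, no compression is possible.

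\section{Relation with previous constructions}
\label{sec:relation}

\parTitle{Fixed dual frames}
If $\bs\mu$ is a 3-design, Theorem~\ref{thm:main} gives $V_{\bs\nu}(\calO)\le3(1+\epsilon)\|\calO\|_2^2$ with far fewer than $d^3$ outcomes. This is consistent with the lower bounds of Refs.~\cite{ycz,yz}, which require one reconstruction for all observables. Those bounds show that the dependence of our estimators on $\calO$ is unavoidable. The observables can still be chosen after the experiment, as the same stored outcomes serve for all of them.

\parTitle{Other notions of compression}
The closest general result is that of Aubrun and Lancien~\cite{aubrun}. They approximate the distinguishability norm $\sum_b|\langle\mu_b,X\rangle|$ of any POVM by that of a sub-POVM with $O(d^2\log d)$ elements at fixed accuracy, and use $O(d^2)$ elements for the uniform POVM. Reis and Rothvoss~\cite{reis} removed the logarithm from the underlying $\ell_1$ sparsification theorem. By duality, this norm controls the range of an estimator, rather than its variance. Spectral sparsification~\cite{bss} applies to $F^{\bs\mu}_\rho$ one state at a time, and the support bounds of Ref.~\cite{yamagata} apply to a specified local or Bayesian estimation problem. The measurement compression of Winter and Massar~\cite{winter} concerns the asymptotic simulation of many uses of a POVM. Table~\ref{tab:summary} collects the bounds that concern worst-case variances.

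\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Target & Restriction & Outcomes & Source\\
\midrule
Variance $O(\|\calO\|_2^2)$ & Rank-1 POVM, fixed dual frame & $\Theta(d^3)$ & Refs.~\cite{ycz,yz}\\
Any POVM, within a constant factor & Reweighted original elements & $\Omega(d^3)$ & Proposition~\ref{prop:subframe}\\
Any POVM, within $1+\epsilon$ & None & $\Theta(d^2\log d)$ & Theorems~\ref{thm:main}, \ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{\textbf{Number of outcomes needed to reach a worst-case variance for all observables.} The last two rows refer to the hardest POVM in dimension $d$, with unbiased estimators optimized for each observable. In the last row, $\epsilon\le\epsilon_0$ is fixed.}
\label{tab:summary}
\end{table}

\parTitle{Origin of the techniques}
The proof of Lemma~\ref{lem:sampling} uses three known ideas: randomized rank reduction of positive matrices~\cite{so}, the perceptron potential argument~\cite{novikoff}, and a decomposition by magnitude as in the approximation of zonoids~\cite{blm} and in restricted isometry estimates~\cite{haviv}. The regularization by $\tau_X$ allows them to be combined at the cost of a single logarithm. The trade-off behind Theorem~\ref{thm:lower} is a blockwise form of the Gill--Massar bound~\cite{gill}.

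\section{Conclusions and forward look}
\label{sec:conclusions}

With observable-dependent dual frames, $O(d^2\log d)$ outcomes reproduce the worst-case variances of any measurement frame up to a fixed relative loss. For a sufficiently small loss, some frames need this many. Overcompleteness by a logarithmic factor is therefore useful, while any further redundancy can be removed at small statistical cost. In particular, a search for a nearly optimal POVM for any family of observables can be restricted to measurements of this size.

Several questions remain. We do not know the optimal dependence on $\epsilon$, or whether $O(d^2)$ outcomes suffice if a large constant loss is accepted. We also do not know whether the ancillas in Corollary~\ref{cor:settings} can be removed when the original protocol uses none. Finally, the compressed measurement need not inherit the locality or the circuit depth of the original, and its estimators solve convex programs of size polynomial in $d$. It would be useful to identify ensembles whose compression admits efficient circuits and estimators.

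\appendix

\section{Proof of the sampling lemma}
\label{app:sampling}

We use the following properties of the function~\eqref{eq:h}, for $r\ge0$. It is convex in $r$, and
\begin{equation}\label{eq:hprop}
0\le h(u,r)\le\min\Big\{\frac{du^2}{\eta},\frac1\eta\Big\},
\qquad
|\partial_uh(u,r)|\le\frac{2d|u|}{\eta}.
\end{equation}
Moreover, for $\lambda\ge1$,
\begin{equation}\label{eq:hscale}
|u|\le\lambda|v|\quad\Longrightarrow\quad h(u,r)\le\lambda^2h(v,r).
\end{equation}
We write $h_{X,R}$ for the function $\psi\mapsto h(X(\psi),R(\psi))$. Throughout, $\|X\|_2\le1$.

\parTitle{Step 1: reducing the family of states}
Let $k=\lceil1/\eta\rceil+1$, and let $\Theta$ be uniform on the Hilbert--Schmidt unit sphere of complex $d\times k$ matrices. For a state $\rho>0$ put $Z=\sqrt d\,\rho^{1/2}\Theta$, so that $\|Z\|_2\le\sqrt d$. For a unit vector $\psi$, the variable $\|Z^\dagger\psi\|^2$ is distributed as $d\rho(\psi)\beta$, with $\beta\sim\mathrm{Beta}(k,kd-k)$. Since $\EE\beta=1/d$ and $\EE\beta^{-1}=(kd-1)/(k-1)$,
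\begin{equation}\label{eq:beta}
\EE\|Z^\dagger\psi\|^2=\rho(\psi),
\qquad
\EE\|Z^\dagger\psi\|^{-2}\le\frac{1+\eta}{\rho(\psi)}.
\end{equation}

Fix a net of mesh $\eta\sqrt{\eta/d}$ in the ball $\|Z\|_2\le\sqrt d$, with at most $(3d\eta^{-3/2})^{2kd}$ points. Let $\calR$ be the set of operators $Z'Z'^\dagger$ with $Z'$ in the net. This set does not depend on $\rho$, and
\begin{equation}\label{eq:Rsize}
\log|\calR|\le C'\eta^{-1}d\log(d/\eta).
\end{equation}
Round $Z$ to a nearest net point $Z'$ and put $R=Z'Z'^\dagger$. The quantity $(\|Z^\dagger\psi\|^2+\eta/d+\eta u^2)^{1/2}$ is always at least $\sqrt{\eta/d}$, and rounding changes it by at most the mesh. Thus it changes by a factor of at most $1+\eta$ in either direction. By Eq.~\eqref{eq:beta} and Jensen's inequality, the random element $R\in\calR$ satisfies
\begin{equation}\label{eq:rounding}
(1+\eta)^{-2}h_{X,\rho}(\psi)\le\EE_R\,h_{X,R}(\psi)\le(1+\eta)^3\frac{X(\psi)^2}{\rho(\psi)}
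\end{equation}
for all $X$ and $\psi$. It will therefore suffice to control $h_{X,R}$ for $R\in\calR$.

\parTitle{Step 2: a finite pool}
First draw a pool of $N=10n^2$ independent vectors from $\pi$, and denote the average over the pool by $\EE_N$. With probability at least $19/20$,
\begin{equation}\label{eq:pool}
\EE_Nh_{X,R}\ge\EE_\pi h_{X,R}-\frac\eta d
\qquad\text{for all }X\text{ and all }R\in\calR.
\end{equation}
To see this, take a net of mesh $\eta^2/(8d^2)$ in the unit ball of Hermitian operators, with at most $(24d^2/\eta^2)^{d^2}$ points. By Eq.~\eqref{eq:hprop}, rounding $X$ to this net changes $h_{X,R}$ by at most $\eta/(4d)$. For a fixed net point and fixed $R$, Hoeffding's inequality bounds the probability of a downward deviation $\eta/(2d)$ by $\exp[-N\eta^4/(2d^2)]$. The exponent is at least $5C^2\eta^{-6}d^2\log^2(d/\eta)$ in magnitude, so a union bound proves Eq.~\eqref{eq:pool}. We now fix such a pool.

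\parTitle{Step 3: describing $X$ at successive resolutions}
Put $\theta_l=2^{-l}/\sqrt d$, and let $L$ be the least integer with $2\theta_L\le\eta/d$. Given $X$, start from $Y=0$ and run phases $l=0,\dots,L$. In phase $l$, as long as some pool vector satisfies $|(X-Y)(\psi)|>\eta\theta_l$, perform the update
\begin{equation}
Y\leftarrow Y+\operatorname{sign}\big[(X-Y)(\psi)\big]\,\eta\theta_l\,\PP_\psi .
\end{equation}
Since $\|\PP_\psi\|_2=1$, each update decreases $\|X-Y\|_2^2$ by at least $\eta^2\theta_l^2$. If phase $l$ has $m_l$ updates, it follows that $\sum_lm_l4^{-l}\le d/\eta^2$. The cumulative counts $M_l=m_0+\dots+m_l$ therefore obey
\begin{equation}\label{eq:budget}
\sum_{l=0}^LM_l4^{-l}\le\frac{4d}{3\eta^2}.
\end{equation}
Let $Y_l$ be the operator at the end of phase $l$. On the pool, $|X(\psi)-Y_l(\psi)|\le\eta\theta_l$.

Let $\Omega_l$ be the set of pool vectors for which $l$ is the first index with $|Y_l(\psi)|>\theta_l$. These sets are disjoint, and on $\Omega_l$ we have
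\[
(1-\eta)|Y_l(\psi)|\le|X(\psi)|\le(1+\eta)|Y_l(\psi)|.
\]
Outside their union, $|X(\psi)|\le2\theta_L\le\eta/d$, and hence $h_{X,R}\le\eta/d$. Define $g_l=1_{\Omega_l}h_{Y_l,R}$. By Eq.~\eqref{eq:hscale}, on the whole pool,
\begin{equation}\label{eq:sandwich}
(1-\eta)^2\sum_lg_l\le h_{X,R}\le(1+\eta)^2\sum_lg_l+\frac\eta d .
\end{equation}
For $l\ge1$ and $\psi\in\Omega_l$, we have $|Y_l(\psi)|\le\theta_{l-1}+\eta\theta_{l-1}+\eta\theta_l\le3\theta_l$. Equation~\eqref{eq:hprop} then gives
\begin{equation}\label{eq:range}
0\le g_l\le B_l\equiv\frac{9\cdot4^{-l}}{\eta}.
\end{equation}
The same bound holds for $l=0$, because $h\le1/\eta$.

The function $g_l$ is determined by $l$, by $R$, and by the first $M_l$ updates. Each update is specified by a phase, a sign and a pool vector, and so has at most $Q=2(L+1)N$ possibilities. As $X$ and $R$ vary, at most $Q^M|\calR|$ functions $g_l$ arise with given $l$ and $M_l=M$.

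\parTitle{Step 4: sampling the pool}
Draw $n$ pool indices uniformly with replacement, and denote the sample average by $\EE_n$. If $0\le g\le B$, convexity of the exponential and $1-e^{-\eta}\ge\eta(1-\eta)$ give $\EE_Ne^{-\eta g/B}\le\exp[-\eta(1-\eta)\EE_Ng/B]$. By Markov's inequality,
\begin{equation}
\Pr\Big[\EE_ng<(1-\eta)\EE_Ng-\frac{Bz}{\eta n}\Big]\le e^{-z}.
\end{equation}
Apply this to all the functions of Step 3, with $B=B_l$ and $z=M\log(2Q)+\log[8(L+1)|\calR|]$. The total failure probability is at most
\[
\sum_{l=0}^L\sum_{M\ge0}\frac{2^{-M}}{8(L+1)}=\frac14 .
\]
Outside this event, Eqs.~\eqref{eq:Rsize}, \eqref{eq:budget} and~\eqref{eq:range} show that, for any $X$ and $R$, the additive errors sum over $l$ to at most
\begin{equation}
\frac{12}{\eta^2n}\Big[\frac d{\eta^2}\log(2Q)+\log[8(L+1)|\calR|]\Big]\le\frac{C'd\log n}{\eta^4n}\le\frac\eta d .
\end{equation}
Here $C'$ does not depend on $C\ge1$, and the last inequality holds when $C$ is large enough. Combining this with Eqs.~\eqref{eq:pool} and~\eqref{eq:sandwich} gives
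\begin{equation}\label{eq:uniform}
\EE_nh_{X,R}\ge(1-\eta)^5\,\EE_\pi h_{X,R}-\frac{3\eta}d
\qquad\text{for all }X\text{ and all }R\in\calR.
\end{equation}
Now average over the random $R$ associated with $\rho$. Equation~\eqref{eq:rounding} and $(1-\eta)^{10}\ge1-10\eta$ give Eq.~\eqref{eq:sampling}.

\parTitle{Step 5: removing the pool}
In the two-stage experiment, Eq.~\eqref{eq:uniform} fails with probability at most $1/20+1/4=3/10$. The $n$ indices are distinct with probability at least $1-n^2/(2N)=19/20$. Conditioned on this event, the sampled vectors are independent with law $\pi$. For an independent sample, Eq.~\eqref{eq:uniform} therefore fails with probability at most $6/19<1/3$.

Finally, such a sample satisfies $\EE\|\frac dn\sum_i\PP_{\psi_i}-I\|_2^2\le d^2/n$. The operator bound in the lemma thus fails with probability at most $d^2/(n\eta^2)\le1/6$. \hfill$\square$

\section{Measurement settings and arbitrary estimators}
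\label{app:corollaries}

\parTitle{Proof of Corollary~\ref{cor:settings}}
We use the theorem of Marcus, Spielman and Srivastava~\cite[Corollary 1.5]{mss}: positive rank-1 operators that sum to $I$ and have trace at most $\zeta$ can be partitioned into $r$ groups, each with a sum of norm at most $(r^{-1/2}+\zeta^{1/2})^2$. The statement also holds if the total is at most $I$, since one can add small rank-1 terms and discard them afterwards.

Take $\gamma=\epsilon/8$, and apply it to the elements~\eqref{eq:nu} with $\zeta=d/n$ and $r=\lfloor\gamma^2n/d\rfloor=O(\epsilon^{-3}d\log(d/\epsilon))$. Each group sums to at most $(1+\gamma)^2I/r$. Taking the trace shows that it has $O(d/\gamma^2)$ members. Multiply them by $r/(1+\gamma)^2$, and complete the group to a rank-1 POVM with at most $d$ further elements. Its Naimark dilation needs $2\log_2(1/\epsilon)+O(1)$ ancilla qubits.

Choosing a group uniformly defines a POVM that contains all the elements~\eqref{eq:nu}, divided by $(1+\gamma)^2$. Only those elements were used to prove Eq.~\eqref{eq:fisher}, which thus holds with its right-hand side divided by $(1+\gamma)^2$. Since $(1+\gamma)^2/(1-2\gamma)\le(1-4\gamma)^{-1}\le1+\epsilon$, the proof of Theorem~\ref{thm:main} applies. \hfill$\square$

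\parTitle{Hellinger distances}
Let $H^2_{\bs\mu}(\rho,\sigma)=1-\sum_b\sqrt{\langle\mu_b,\rho\rangle\langle\mu_b,\sigma\rangle}$. The elementary integral
\[
\int_0^1\frac{\sqrt{t(1-t)}}{tp+(1-t)q}\,dt=\frac{\pi}{2(\sqrt p+\sqrt q)^2}
\]
gives
\begin{equation}
H^2_{\bs\mu}(\rho,\sigma)=\frac1\pi\int_0^1\sqrt{t(1-t)}\;F^{\bs\mu}_{t\rho+(1-t)\sigma}[\rho-\sigma]\,dt .
\end{equation}
For $\rho\neq\sigma$, put $\tilde\rho=(1-\gamma)\rho+\gamma\tau_{\rho-\sigma}$ and $\tilde\sigma=(1-\gamma)\sigma+\gamma\tau_{\rho-\sigma}$. Equation~\eqref{eq:fisher} with $X=\rho-\sigma$ holds along the open segment between $\rho$ and $\sigma$. For singular states this follows by continuity, since outcomes of probability zero there have $\langle\nu_i,X\rangle=0$. Integrating, and using $\tilde\rho-\tilde\sigma=(1-\gamma)X$, we find
\begin{equation}\label{eq:hellinger}
H^2_{\bs\nu}(\rho,\sigma)\ge(1-2\gamma)\,H^2_{\bs\mu}(\tilde\rho,\tilde\sigma).
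\end{equation}

\parTitle{Proof of Corollary~\ref{cor:nonlinear}}
Recall that $\gamma=\epsilon/4$, and let $S'$ be the stated number of shots of $\bs\nu$. Consider states with $\langle\calO,\rho-\sigma\rangle\ge2(1+\epsilon)\alpha$. Then $\langle\calO,\tilde\rho-\tilde\sigma\rangle>2\alpha$, so the assumed estimator distinguishes $\tilde\rho$ from $\tilde\sigma$ with both error probabilities at most $\delta$. The two $S$-shot distributions have total variation distance at least $1-2\delta$, which implies $[1-H^2_{\bs\mu}(\tilde\rho,\tilde\sigma)]^S\le2\sqrt\delta$.

Set $z=\log[1/(4\delta)]/(2S)$. Equation~\eqref{eq:hellinger} gives $H^2_{\bs\nu}(\rho,\sigma)\ge(1-e^{-z})/2\ge z/(2+2z)$. For $\delta\le1/8$ we have $\log(2/\delta)\le4\log[1/(4\delta)]$, so $S'>(2+2/z)\log(2/\delta)$. Hence every such pair satisfies
\begin{equation}\label{eq:affinity}
[1-H^2_{\bs\nu}(\rho,\sigma)]^{S'}<\delta/2 .
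\end{equation}

We now use a theorem of Juditsky and Nemirovski~\cite[Sec.~3]{jn}, applied to quantum measurements in Ref.~\cite{seshadri}. If all outcome probabilities are positive for all states, it provides estimators from $S'$ shots whose error, with probability at least $1-\delta$ for every state, exceeds
\begin{equation}\label{eq:jn}
\frac12\max\big\{\langle\calO,\rho-\sigma\rangle:\ [1-H^2_{\bs\nu}(\rho,\sigma)]^{S'}\ge\delta/2\big\}
\end{equation}
by at most an arbitrarily small prescribed amount. To ensure positivity, replace each recorded outcome by a uniformly random one with a small probability. The pairs considered above form a compact set, so the strict inequality~\eqref{eq:affinity} survives if this probability is small enough. The quantity~\eqref{eq:jn} is then strictly less than $(1+\epsilon)\alpha$. \hfill$\square$

\section{Necessity of the logarithm}
\label{app:lower}

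We prove Theorem~\ref{thm:lower}. Set $\epsilon=\epsilon_0=10^{-12}$, and let $m\ge1/\epsilon$ be sufficiently large. We write $I_J$ for the projector onto a set $J$ of basis vectors. A \emph{pair} is a set $e=\{j,k\}$ of indices from two different blocks, and $T_e=\ketbra jk+\ketbra kj$. There are $3m^2$ pairs, and $\avg$ denotes the uniform average over them.

\parTitle{Step 1: two families of observables}
Let $\calM$ be a matching between $\sA$ and $\sB$, not necessarily perfect, and choose signs $\xi_e$. Give the outcome $(a,b,c,s,s')$ the value $ms\,\xi_{\{a,b\}}$ if $\{a,b\}\in\calM$, and give all other outcomes the value zero. Summing over $c,s,s'$ shows that this estimator is unbiased for $\sum_{e\in\calM}\xi_eT_e$, and that
\[
\sum x^2\mu^\triangle=\sum_{e\in\calM}(mI_e+I_{\sC})\le mI .
\]
Next, choose signs $\xi_a$ for $a\in\sA$, and give the outcome $(a,b,c,s,s')$ the value $\xi_a$. This estimator has second moment at most $1$, and is unbiased for
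\[
\calO_\xi=\sum_{a\in\sA}\xi_a\Big(\ketbra aa+\frac{I_{\sB}+I_{\sC}}m\Big).
\]
A POVM $\bs\nu$ as in the theorem therefore satisfies
\begin{equation}\label{eq:hyp}
V_{\bs\nu}\Big(\sum_{e\in\calM}\xi_eT_e\Big)\le(1+\epsilon)m,
\qquad
V_{\bs\nu}(\calO_\xi)\le1+\epsilon .
\end{equation}
The same holds after any permutation of the blocks, since $\bs\mu^\triangle$ is symmetric. We use no other property of $\bs\nu$. Compressing $\bs\nu$ to the span of the three blocks preserves Eq.~\eqref{eq:hyp}, so we may assume $d=3m$.

Write $\nu_i=d\,p_i\omega_i$, where the $\omega_i$ are states and $p$ is a probability distribution. In Steps 1--4, $\EE$ and $\Pr$ refer to $\omega=\omega_i$ with $i$ drawn from $p$. For a positive definite diagonal matrix $R$ and a pair $e=\{j,k\}$, put $|\omega_e|=|\omega_{jk}|$ and
\begin{equation}
f_e(R)=d^2\,\EE\frac{|\omega_e|^2}{\langle\omega,R\rangle},
\qquad f_e=f_e(I).
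\end{equation}
Take $\calO=\sum_{e\in\calM}\xi_eT_e$, $X=\sum_{e\in\calM}\xi_e\lambda_eT_e$ with real $\lambda_e$, and $\rho=R/\tr R$. Then $\langle\calO,X\rangle=2\sum_e\lambda_e$. The average of $F^{\bs\nu}_\rho[X]$ over independent uniform signs is at most $4(\tr R/d)\sum_e\lambda_e^2f_e(R)$. Equations~\eqref{eq:cr2} and~\eqref{eq:hyp} give
\[
\Big(\sum_{e\in\calM}\lambda_e\Big)^2\le(1+\epsilon)m\,\frac{\tr R}{d}\sum_{e\in\calM}\lambda_e^2f_e(R).
\]
In particular $f_e(R)>0$. Choosing $\lambda_e=1/f_e(R)$, we obtain, for every matching between two blocks,
\begin{equation}\label{eq:key}
\sum_{e\in\calM}\frac1{f_e(R)}\le(1+\epsilon)m\,\frac{\tr R}d .
\end{equation}

\parTitle{Step 2: the elements concentrate on triples}
Let $w_{\sA},w_{\sB},w_{\sC}$ be the traces of the diagonal blocks of $\omega$, and let $\Delta$ be the sum of their squared deviations from $1/3$. Since $|\omega_{jk}|^2\le\omega_{jj}\omega_{kk}$,
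\[
\avg f_e\le3\,\EE(w_{\sA}w_{\sB}+w_{\sB}w_{\sC}+w_{\sC}w_{\sA})=1-\tfrac32\EE\Delta .
\]
Averaging Eq.~\eqref{eq:key} with $R=I$ over perfect matchings gives $\avg f_e^{-1}\le1+\epsilon$. Hence $\avg f_e\ge1-\epsilon$ and $\avg[(f_e-1)^2/f_e]\le\epsilon$. Using Cauchy--Schwarz for the second bound, we find
\begin{equation}\label{eq:flat}
\EE\Delta\le\frac{2\epsilon}3,
\qquad
\avg|f_e-1|\le\sqrt\epsilon .
\end{equation}

Now apply Eq.~\eqref{eq:cr1} to $\calO_\xi$, with $X=\sum_a\xi_a\ketbra aa$ and $\rho=I/d$. Here $\langle\calO_\xi,X\rangle=m$, and the sign average of $\langle\calO_\xi,I/d\rangle^2$ is $1/m\le\epsilon$. Taking square roots, averaging over the signs and applying Cauchy--Schwarz gives $m^2\le(1+2\epsilon)d^2\,\EE\sum_{a\in\sA}\omega_{aa}^2$. Summing over the three blocks, $\EE\sum_j\omega_{jj}^2\ge(1-2\epsilon)/3$. The nonnegative variable
\[
G=w_{\sA}^2+w_{\sB}^2+w_{\sC}^2-\sum_j\omega_{jj}^2=\frac13+\Delta-\sum_j\omega_{jj}^2
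\]
thus satisfies $\EE G\le4\epsilon/3$.

Assign to each outcome a \emph{label} $\Lambda=\{a,b,c\}$, consisting of an index of largest diagonal entry in each block. Put $D=\max_{j\in\Lambda}|\omega_{jj}-1/3|\le2/3$. Maximality of $\omega_{aa}$ gives
\[
(w_{\sA}-\omega_{aa})^2\le w_{\sA}(w_{\sA}-\omega_{aa})\le w_{\sA}^2-\sum_{j\in\sA}\omega_{jj}^2\le G,
\]
and likewise in the other blocks. Therefore $D^2\le2\Delta+2G$, and
\begin{equation}
\EE D\le2\sqrt\epsilon .
\end{equation}

\parTitle{Step 3: the labels cover the pairs evenly}
If $e\subset\Lambda$, then $9|\omega_e|^2\le(1+3D)^2\le1+12D$. The diagonal weight outside $\Lambda$ is at most $3D$, so $\sum_{e\not\subset\Lambda}|\omega_e|^2\le3D$. Define
\begin{equation}
\ell_e=m^2\Pr(e\subset\Lambda),
\qquad
r_e=m^2\,\EE\big[15D\,1_{e\subset\Lambda}+9|\omega_e|^2\,1_{e\not\subset\Lambda}\big].
\end{equation}
Then $f_e\le\ell_e+r_e$. Each label contains three pairs, so $\avg\ell_e=1$ and $\avg r_e\le24\,\EE D$. With Eq.~\eqref{eq:flat}, this yields
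\begin{equation}\label{eq:loads}
\avg r_e\le48\sqrt\epsilon,
\qquad
\avg|\ell_e-1|=2\avg(1-\ell_e)_+\le98\sqrt\epsilon .
\end{equation}

For $J\subseteq\sC$, let $R_J=I+27I_J$. We always have $\langle\omega,R_J\rangle\ge1$. If the index $c$ of the label lies in $J$, we also have $\langle\omega,R_J\rangle\ge10-27D$, and these two bounds imply $1/\langle\omega,R_J\rangle\le1/10+3D$. For $e\subset\Lambda$, it follows that
\[
\frac{9|\omega_e|^2}{\langle\omega,R_J\rangle}\le\frac1{10}+1_{c\notin J}+15D .
\]
Consequently,
\begin{equation}\label{eq:noisy}
f_e(R_J)\le\frac{\ell_e}{10}+m^2\Pr(e\subset\Lambda,\ c\notin J)+r_e .
\end{equation}

\parTitle{Step 4: few outcomes give few third indices}
Set $t=\lfloor(\log m)/12\rfloor$. Suppose, for a contradiction, that $\bs\nu$ has $n\le\sqrt\epsilon\,tm^2$ outcomes. Call a pair \emph{crowded} if it lies in the labels of more than $t$ outcomes. There are at most $3n/t\le3\sqrt\epsilon\,m^2$ crowded pairs. Call an outcome \emph{regular} if its label contains no crowded pair. By Eq.~\eqref{eq:loads},
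\[
\Pr(\text{not regular})\le m^{-2}\sum_{e\ \mathrm{crowded}}\ell_e\le3\sqrt\epsilon+3\avg|\ell_e-1|\le300\sqrt\epsilon .
\]

From now on, consider only the $m^2$ pairs between $\sA$ and $\sB$. Put $r'_e=m^2\Pr(e\subset\Lambda,\ \text{not regular})$. Over these pairs, the average of $|\ell_e-1|+r_e+r'_e$ is at most $(294+144+300)\sqrt\epsilon<10^{-3}$. The set
\[
\calG=\{e:\ |\ell_e-1|+r_e+r'_e\le1/10\}
\]
therefore has at least $0.99m^2$ members.

Let $\sC_e$ be the set of indices $c$ in the labels of regular outcomes with $e\subset\Lambda$. Regularity has two consequences. First, $|\sC_e|\le t$. Second, for fixed $v\in\sA\cup\sB$ and $c\in\sC$, at most $t$ pairs $e\ni v$ have $c\in\sC_e$. Moreover, Eq.~\eqref{eq:noisy} gives
\begin{equation}\label{eq:bad}
e\in\calG,\quad\sC_e\subseteq J\qquad\Longrightarrow\qquad f_e(R_J)\le\frac15 .
\end{equation}

\parTitle{Step 5: a large matching of noisy pairs}
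Include each index of $\sC$ in $J$ independently with probability $1/18$. Probabilities now refer to this choice. Let $\Gamma$ be the bipartite graph of pairs $e\in\calG$ with $\sC_e\subseteq J$, and let $\kappa$ be the size of its largest matching. Define
\[
Z_e=\frac{18^{|\sC_e|}}m\,1_{e\in\Gamma},
\qquad
Z_v=\sum_{e\ni v}Z_e .
\]
For $e\in\calG$ we have $\EE Z_e=1/m$. Hence $\EE\sum_eZ_e\ge0.99m$ and $\EE Z_v\le1$.

The variables $Z_e$ and $Z_{e'}$ are independent when $\sC_e$ and $\sC_{e'}$ are disjoint. For each $e\ni v$, Step 4 leaves at most $t^2$ pairs $e'\ni v$ for which these sets intersect. Thus
\[
\Var Z_v\le\frac{t^2\,18^{2t}}m\le\frac{t^2}{\sqrt m},
\]
and $\EE(Z_v-1)_+\le tm^{-1/4}\le1/200$ for large $m$.

By K\H{o}nig's theorem, $\Gamma$ has a vertex cover $U$ of size $\kappa$. Therefore
\[
\sum_eZ_e\le\sum_{v\in U}Z_v\le\kappa+\sum_{v\in\sA\cup\sB}(Z_v-1)_+ ,
\]
which gives $\EE\kappa\ge0.98m$. Since $\kappa\le m$, Markov's inequality gives $\Pr(\kappa<m/2)\le0.04$. It also gives $\Pr(|J|>m/9)\le1/2$. Some $J$ thus satisfies both $\kappa\ge m/2$ and $\tr R_J=d+27|J|\le2d$.

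For this $J$ and a largest matching in $\Gamma$, Eqs.~\eqref{eq:key} and~\eqref{eq:bad} give $5m/2\le2(1+\epsilon)m$, a contradiction. We conclude that $n>\sqrt\epsilon\,m^2\lfloor(\log m)/12\rfloor$. \hfill$\square$

\parTitle{An informationally complete example}
The frame $\bs\mu^\triangle$ is not IC, but this plays no role. Mixing it with any IC-POVM, used with probability $\epsilon_0/4$, multiplies the second-moment bounds of Step 1 by $(1-\epsilon_0/4)^{-1}$. Matching the mixture within $1+\epsilon_0/2$ still implies Eq.~\eqref{eq:hyp}, and hence the same lower bound.

\section{Lower bound for reweighted subframes}
\label{app:subframe}

We prove Proposition~\ref{prop:subframe}. Let $\bs\mu$ consist of the elements
\begin{equation}\label{eq:unbalanced}
\frac{\PP_\phi}{4m^2},
\qquad
\ket\phi=\frac{\ket a+s\ket b}{\sqrt m}+s'\ket c ,
\end{equation}
with indices as in Eq.~\eqref{eq:triples}, together with $(1-1/m)\ketbra jj$ for $j\in\sA\cup\sB$. Fix a pair $e=\{a,b\}$. Give the value $m^2s$ to the outcomes~\eqref{eq:unbalanced} with this pair, and zero to all others. This estimator is unbiased for $T_e$, and $\sum x^2\mu=m^2(I_e+I_{\sC})$. Hence $V_{\bs\mu}(T_e)\le m^2$, while Eq.~\eqref{eq:cr2} at $\rho=I/d$ shows that $V_{\bs\mu}(T_e)>0$.

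Let $w_i\PP_{\phi_i}$ be the elements of $\bs\nu$ that are multiples of those in Eq.~\eqref{eq:unbalanced}. Taking the trace over the block $\sC$ gives $\sum_iw_i=m$. By Markov's inequality, some pair $e=\{a,b\}$ is used by only $k\le3n/m^2$ of these elements, with total weight $W\le3/m$. Every other element of $\bs\nu$ is orthogonal to $T_e$. If $k=0$, then $V_{\bs\nu}(T_e)=+\infty$.

Otherwise, let $\rho$ be the uniform mixture of the distinct vectors $\ket c$ that occur in these $k$ elements. For each of them, $|\langle\nu_i,T_e\rangle|=2w_i/m$ and $\langle\nu_i,\rho\rangle\ge w_i/k$. Thus $F^{\bs\nu}_\rho[T_e]\le4kW/m^2$. Since $\langle T_e,T_e\rangle=2$, Eq.~\eqref{eq:cr2} gives
\[
V_{\bs\nu}(T_e)\ge\frac{m^2}{kW}\ge\frac{m^3}{9n}\,m^2\ge\frac{d^3}{243\,n}\,V_{\bs\mu}(T_e).
\]
\hfill$\square$

\end{document}
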